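# A Short Proof of the Scalability Guarantee for Constrained Mechanisms in Metric Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metric differential privacy (mDP) requires a mechanism to behave similarly on nearby points of a metric space. On $n$ points, the most accurate such mechanism solves a linear program (LP) with $O(n^3)$ constraints. Imola et al. [2022] tie most transition probabilities to a weighted exponential mechanism, and their main theorem says that the resulting program is feasible and equivalent to a much smaller one. Their proof sorts the privacy constraints into four families and treats each separately.

We prove the same theorem with no case analysis. After a rescaling, every privacy constraint reads $x\le\gamma x'$ with $\gamma\ge1$. The all-ones vector is therefore feasible, and one constraint per ordered pair of distinct variables suffices. We also give brief proofs of the accompanying privacy guarantee and loss lower bound.

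## 1 INTRODUCTION

Differential privacy [Dwork et al., 2006] limits what the output of a computation reveals about an individual. Its metric variant [Chatzikokolakis et al., 2013] lets the protection depend on the distance between two possible inputs. This suits data such as locations [Andrés et al., 2013] and embedded words [Feyisetan et al., 2020].

On a finite space, the optimal mDP mechanism can be found by linear programming, but the program quickly becomes too large. The mechanism ConstOPTMech of Imola et al. [2022] leaves only selected transition probabilities free and determines the rest by one weight per output. Their main result, Theorem 1 below, bounds the size of the LP needed to compute it. This paper contributes the following.

(a) We prove that theorem for every finite metric space and every choice of free entries (Section 3). One change of variables puts all privacy constraints in the same form, and both feasibility and the size bound are read off from that form. The only tool is the triangle inequality. The counts obtained are slightly smaller than those originally stated.

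(b) We prove the other two theorems of that paper, on privacy (Section 3) and on the least possible loss (Section 4), each with one chain of inequalities. These are compact forms of standard arguments, and they make the whole analysis self-contained.

**Related Work in Metric DP.** Bordenabe et al. [2014] compute optimal mDP mechanisms by an LP, which they shrink using spanners. Qiu [2024] improves scalability by decomposition, and Oluwole et al. [2026] use weighted exponential constraints in a distributed solver. The closest work is Imola et al. [2022], to whom the mechanism and the statements of Theorems 1–3 are due. Theirs is the only earlier proof of Theorem 1 that we know. Appendix A compares it with ours.

**Related Work on the Proof Techniques.** Retaining only the tightest of several comparable inequalities is routine in LP presolving [Andersen and Andersen, 1995]. Storing one bound per ordered pair of variables is the idea behind difference-bound matrices [Dill, 1990]. Imola et al. themselves retain the tightest inequality in two of their four families. Our observation is that, in suitable coordinates, this rule applies to the whole program at once.

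The privacy proof is the normalization argument of McSherry and Talwar [2007]. The lower bound follows the packing method of Hardt and Talwar [2010]. Imola et al. apply that method by contradiction, and Boedihardjo et al. [2024, Theorem 3.1] apply it directly to obtain a related bound.

## 2 TECHNICAL PRELIMINARIES

Let $(\mathcal W,d)$ be a metric space with $n$ points. Unless indicated otherwise, indices range over $\mathcal W$.

### 2.1 PRIVACY AND LOSS

**Definition 1** (Metric DP). *Let $\epsilon>0$. A randomized map $\mathcal M:\mathcal W\to\mathcal W$ is $\epsilon$-$d$ private if, for all $u,v,w$,*
$$\Pr[\mathcal M(u)=w]\le e^{\epsilon d(u,v)}\Pr[\mathcal M(v)=w].$$

The loss of $\mathcal M$ is $\mathcal L(\mathcal M)=\max_u\mathbb E\,d(u,\mathcal M(u))$.

### 2.2 THE CONSTRAINED PROGRAM

Fix a penalty $\lambda>0$ and a *replacement function* $I:\mathcal W\to2^{\mathcal W}$. The set $I(v)$ lists the rows whose entries in column $v$ are left free. For an $n\times n$ matrix $M$, put
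$$\tilde{\mathcal L}(M,u)=\sum_v\bigl(d(u,v)+\lambda\bigr)M_{uv}.$$
The program $\mathcal P(\epsilon)$, called $\mathcal P_{\mathrm{ConstOPTMech}}(\epsilon)$ by Imola et al., has variables $M_{uv}$, $Y_v$ and $k$. It minimizes $k$ subject to

$$\tilde{\mathcal L}(M,u)\le k,\qquad \sum_vM_{uv}\ge1\qquad\text{for all }u,\tag{1}$$

$$M_{uw}\le e^{\epsilon d(u,v)}M_{vw}\qquad\text{for all }u,v,w,\tag{2}$$

$$M_{uv}=Y_v\,e^{-\epsilon d(u,v)}\qquad\text{whenever }u\notin I(v),\tag{3}$$

and the sign constraints $M_{uv}\ge0$ and $Y_v\ge0$. These constraints force $k\ge0$, so an optimum exists whenever the program is feasible.

ConstOPTMech solves $\mathcal P(\epsilon/2)$ and normalizes the rows of the solution. On input $u$, it outputs $w$ with probability $H_{uw}=M_{uw}/\sum_vM_{uv}$.

**Measuring LP Size.** We count variables, constraints, and non-zero coefficients in the constraints. As in the original proof, the tally omits the bounds $Y_v\ge0$ and the $n$ unit coefficients of $k$, and includes everything else. The remark in Appendix B shows that the stated bounds also survive stricter ways of counting.

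## 3 SCALABILITY AND PRIVACY

This section states the two guarantees for ConstOPTMech and explains why they hold. Complete proofs appear in Appendix B.

### 3.1 BOUNDING THE LP SIZE

Measure each entry $M_{uv}$ in units of $e^{-\epsilon d(u,v)}$. Then (3) says only that certain entries of a column are the same variable, so column $v$ has $|I(v)|+1$ variables. Each privacy constraint bounds one of these by a multiple of another. Many triples $(u,v,w)$ may lead to the same pair of variables, but only the smallest multiple matters. It is therefore enough to count pairs of variables. We never need to know which triple supplies the smallest multiple, or whether its entries were free.

**Theorem 1** (Imola et al., 2022). *For every $(\mathcal W,d)$, $\epsilon$, $\lambda$ and $I$ as above, $\mathcal P(\epsilon)$ is feasible. It is equivalent to an LP with*

- *$n+1+\sum_v|I(v)|$ variables,*
- *at most $2n+\sum_v\bigl(2|I(v)|^2+3|I(v)|\bigr)$ constraints, and*
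- *at most $2n^2+\sum_v\bigl(2|I(v)|^2+5|I(v)|\bigr)$ non-zero coefficients.*

Here equivalence means that an explicit linear bijection matches the feasible sets and preserves the objective. The proof bounds the numbers of constraints and non-zero coefficients by the smaller quantities

$$2n+\sum_v\bigl(|I(v)|^2+2|I(v)|\bigr)\qquad\text{and}\qquad 2n^2+\sum_v\bigl(2|I(v)|^2+3|I(v)|\bigr).\tag{4}$$

**Nearest Neighbors.** Imola et al. take $I(v)$ to be the set of points that have $v$ among their $r$ nearest neighbors. Ties may be broken arbitrarily.

**Corollary 1.** *For this replacement function, $nr+n+1$ variables, $n^2r+2nr+2n$ constraints and $2n^2r+3nr+2n^2$ non-zero coefficients suffice.*

### 3.2 PRIVACY AFTER NORMALIZATION

The row sums of $M$ obey the same ratio bounds as its entries. Dividing by them therefore at most doubles the privacy parameter.

**Theorem 2** (Imola et al., 2022). *ConstOPTMech is $\epsilon$-$d$ private for every $(\mathcal W,d)$, $\epsilon$, $\lambda$ and $I$.*

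## 4 LOWER BOUNDS

An accurate mechanism run on $s$ places much of its mass near $s$. Privacy then forces it to place some mass near $s$ on every other input. If there are many well-separated points $s$, these demands compete for a total mass of one.

**Definition 2.** *A $(c,r,Q)$-packing is a set $S\subseteq\mathcal W$ of $c\ge1$ points, of diameter at most $Q$, whose closed balls of radius $r\ge0$ in $\mathcal W$ are pairwise disjoint.*

Write $N(w,S)=\sum_{s\in S}e^{-\epsilon d(w,s)}$.

**Theorem 3** (Imola et al., 2022). *If $\mathcal M$ is $\epsilon$-$d$ private and $S$ is a $(c,r,Q)$-packing, then*
$$\mathcal L(\mathcal M)\ \ge\ \max_{w\in\mathcal W}\,r\left(1-\frac1{N(w,S)}\right)\ \ge\ r\left(1-\frac1{1+(c-1)e^{-Q\epsilon}}\right).$$

Our proof averages the tent functions $\max\{r-d(s,\cdot),0\}$ in place of the indicators of the balls, so it needs neither Markov's inequality nor a contradiction. Tents may also overlap. This doubles the bound that Imola et al. derive from two farthest points.

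**Corollary 2.** *If two points of $\mathcal W$ are at distance $D>0$, then every $\epsilon$-$d$ private $\mathcal M$ has $\mathcal L(\mathcal M)\ge D/(1+e^{\epsilon D})$.*

On a two-point space, randomized response with flip probability $1/(1+e^{\epsilon D})$ attains this value.

## 5 CONCLUSION

The scalability of ConstOPTMech rests on one fact: a column with $g$ variables needs at most $g(g-1)$ privacy constraints. The proof does not depend on which entries share a variable. It therefore also covers designs that divide a column into several groups, each with its own weight. Whether such designs give better utility at the same LP size is a question we leave open.

## A REDUCING THE LP BY CASE ANALYSIS

We outline the argument of Imola et al. [2022] for comparison. Nothing here is used in our proofs.

They first establish feasibility by checking that weighted exponential columns satisfy (2) and then taking the weights sufficiently large. Next, they substitute (3) into each kind of constraint. This splits (2) into four families, according to whether $u$ and $v$ lie in $I(w)$:

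1. If neither does, the constraint is discarded by appealing again to the feasibility calculation.
2. If both do, the constraint is kept.
3. If only $u$ does, the constraints are merged into upper bounds by a minimum over $v\notin I(w)$.
4. If only $v$ does, they are merged into lower bounds by a maximum over $u\notin I(w)$.

The reduced program has six families of constraints, which are tallied separately. The tally gives $2n+\sum_v(|I(v)|^2+3|I(v)|)$ constraints, already fewer than their theorem states.

Up to rescaling and trivial inequalities, our reduced LP is the same as theirs, so the gain lies in the derivation. One inequality, (5) below, replaces the four families and the separate feasibility calculation. The merged bounds are never computed, and no weights have to be chosen.

## B PROOFS

**Proof of Theorem 1.** Substitute
$$M_{uv}=e^{-\epsilon d(u,v)}X_{uv},$$
where $X_{uv}$ is a new variable if $u\in I(v)$ and is another name for $Y_v$ otherwise. This parametrizes the solutions of (3) bijectively. Column $v$ now has $|I(v)|+1$ variables, counting $Y_v$, and the sign constraints say that they are non-negative. Constraint (2) becomes

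$$X_{uw}\le\gamma\,X_{vw},\qquad\text{where}\quad\gamma=e^{\epsilon\,(d(v,u)+d(u,w)-d(v,w))}\ge1\tag{5}$$

by the triangle inequality.

*Feasibility.* Set all column variables to $1$. Then (5) holds, and $M_{uu}=1$ makes every row sum at least $1$. Take $k=\max_u\tilde{\mathcal L}(M,u)$.

*Size.* An inequality (5) with the same variable on both sides follows from non-negativity, so delete it. Among those with a given ordered pair of distinct variables, keep one with the smallest $\gamma$, since it implies the rest. The feasible set is unchanged.

Column $v$ is left with at most $|I(v)|(|I(v)|+1)$ inequalities (5), with two coefficients each, and $|I(v)|$ sign constraints on its new variables, with one each. The $2n$ constraints (1) each involve one variable from each of the $n$ columns. Adding up gives (4). Including $k$, there are $1+\sum_v(|I(v)|+1)$ variables. ∎

**Remark (stricter counting).** The proof above counts as Imola et al. do. The bounds of Theorem 1 also hold in two stricter senses.

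(i) If every $I(v)$ is nonempty, nothing need be omitted. Counting the bounds $Y_v\ge0$ and the coefficients of $k$ adds one constraint and two coefficients per point $v$. The gap between (4) and Theorem 1 absorbs these.

(ii) For arbitrary $I$, the coefficients of $k$ can be counted after one more substitution. Let $f_u=|\{v:u\in I(v)\}|$, choose $u_0$ minimizing $f_u$, and put $k=k'+\tilde{\mathcal L}(M,u_0)$. The loss constraint for $u_0$ becomes $k'\ge0$. The loss constraint for any other $u$ involves $k'$, at most $n$ weights $Y_v$, and at most $f_u+f_{u_0}\le2f_u$ further variables. Together, the loss constraints have at most
$$1+(n-1)(n+1)+2\sum_uf_u=n^2+2\sum_v|I(v)|$$
coefficients, in place of the $n^2$ counted in (4). This gives exactly the bound of Theorem 1.

**Proof of Corollary 1.** Each $u$ belongs to at most $r$ of the sets $I(v)$, so $\sum_v|I(v)|\le nr$. Since $|I(v)|\le n$, also $\sum_v|I(v)|^2\le n^2r$. Insert these bounds into the variable count and into (4). ∎

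**Proof of Theorem 2.** Let $M$ be feasible for $\mathcal P(\epsilon/2)$, with row sums $R_u\ge1$. Fix $u,v$ and put $\beta=e^{\epsilon d(u,v)/2}$. Summing $M_{vw}\le\beta M_{uw}$ over $w$ gives $R_v\le\beta R_u$. Hence, for every $w$,
$$H_{uw}=\frac{M_{uw}}{R_u}\le\frac{\beta M_{vw}}{R_v/\beta}=e^{\epsilon d(u,v)}H_{vw}.\qquad∎$$

**Proof of Theorem 3.** For $s\in S$, let $t_s(x)=\max\{r-d(s,x),0\}$. The balls are disjoint, so $\sum_{s\in S}t_s\le r$ everywhere. For every $w\in\mathcal W$,

$$r\ \ge\ \sum_{s\in S}\mathbb E\,t_s(\mathcal M(w))\ \ge\ \sum_{s\in S}e^{-\epsilon d(w,s)}\,\mathbb E\,t_s(\mathcal M(s))\ \ge\ N(w,S)\bigl(r-\mathcal L(\mathcal M)\bigr).\tag{6}$$

The second step uses privacy and $t_s\ge0$. The third uses $t_s(x)\ge r-d(s,x)$. Dividing by $N(w,S)>0$ and rearranging gives the first bound. For the second, take $w\in S$, so that $N(w,S)\ge1+(c-1)e^{-Q\epsilon}$. ∎

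**Proof of Corollary 2.** The chain (6) uses the packing only through $\sum_{s\in S}t_s\le r$. Take $S=\{a,b\}$ with $d(a,b)=D$, and take $r=D$. Each tent is at most $D$, and where both are positive their sum is $2D-d(a,x)-d(b,x)\le D$. Thus (6) applies. With $w=a$ it reads $D\ge(1+e^{-\epsilon D})(D-\mathcal L(\mathcal M))$, which rearranges to the claim. ∎
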